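# How far can MCMC-BO be improved by accepting more moves? Sharp regret exponents for the squared exponential kernel and fixed-scale proposals

Claude

*Autonomous unpublished manuscript*

## Abstract

Thompson sampling on a continuous domain needs a joint posterior sample on many candidates. MCMC-BO replaces this sample by a Metropolis chain that compares two points at a time. It was claimed to keep the regret of Thompson sampling, which is $\tilde O(\sqrt T)$ for the squared exponential kernel. We determine what such chains can achieve for this kernel on $[0,1]^d$, with $d$ fixed, one query per round, and proposal densities bounded above and below. Run to equilibrium with the usual variance inflation, MCMC-BO has worst-case regret $T^{(d+1)/(d+2)+o(1)}$, so the claim is false. We then allow any number of transitions from a spread-out start, and any history-dependent acceptance rule that accepts, with at least constant probability, each move the data cannot show to be downhill. The best regret exponent in this class is exactly $3/5$, $9/14$ and $55/83$ for $d=1,2,3$, and $2/3$ for every $d\ge4$.

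## Introduction

Bayesian optimization (BO) uses a Gaussian process (GP) to decide where to evaluate an expensive function. Thompson sampling queries the maximizer of a posterior sample. Its standard analysis requires a grid whose size is exponential in the dimension (Chowdhury and Gopalan 2017).

MCMC-BO (Anonymous; Yi et al. 2024) avoids storing this grid. It moves a candidate by Metropolis steps, using the posterior odds that the proposed point is better than the current one as the acceptance ratio. Theorem 4 of the anonymous manuscript, whose numbering we use, states a regret bound of $\tilde O(\gamma_T\sqrt{dT})$.

We show that this bound fails because the chain rarely visits a narrow, uncertain peak. The natural repair is to accept more moves into such regions. However, the chain must then also accept moves from there into any broad region that looks equally good, and it is slow to return. Each exploratory visit is therefore followed by a costly detour. We compute the exact effect of these detours on the regret exponent.

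| Worst-case exponent of $T$ | $d=1$ | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|---|
| Claimed for MCMC-BO | $1/2$ | $1/2$ | $1/2$ | $1/2$ |
| MCMC-BO at equilibrium | $2/3$ | $3/4$ | $4/5$ | $(d+1)/(d+2)$ |
| Best admissible sampler, $\theta_d$ | $3/5$ | $9/14$ | $55/83$ | $2/3$ |

The table concerns a ball in the reproducing kernel Hilbert space (RKHS) of the squared exponential (SE) kernel, and proposal densities bounded above and below. "Admissible" refers to the class described in the abstract and made precise in Definition 1.

**Contributions.** 1) For each horizon, we construct one objective on which every admissible sampler has regret at least $T^{\theta_d-\eta}$, for any fixed $\eta>0$. 2) We give an admissible sampler with regret $\tilde O(T^{\theta_d})$. 3) We determine the exponent of MCMC-BO itself at equilibrium, which is larger than $\theta_d$ in every dimension.

## Related Work

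Bijl et al. (2016) approximated Thompson sampling by pairwise challenges, and observed that the limit law differs from the law of the posterior maximizer. Sweet (2024) combines pairwise comparisons with multiscale proposals, which lie outside our class. The only regret bound we know for such chains is the claim examined here.

For unrestricted algorithms and the SE kernel, the optimal exponent is $1/2$ (Srinivas et al. 2010; Scarlett, Bogunovic, and Cevher 2017; Ma and Scarlett 2026). Guarantees also exist for inexact maximization of an acquisition function (Kim, Liu, and Chen 2025) and for Boltzmann sampling from one (Bloor et al. 2026). These methods are not subject to our acceptance condition. The exponent $(d+1)/(d+2)$ is the minimax exponent for merely Lipschitz objectives (Kleinberg, Slivkins, and Upfal 2008).

Several lower bounds concern Thompson sampling specifically. Phan, Abbasi-Yadkori, and Domke (2019) show that approximate inference can cause linear regret with finitely many arms, and study forced exploration as a remedy. Takeno and Iwazaki (2026) study how the regret of exact GP Thompson sampling depends on the failure probability. Wang et al. (2026) set a narrow peak against a plateau, as we do, to obtain a $\sqrt{\log T}$ loss in noiseless simple regret.

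Our round-by-round comparison of regret with information follows the viewpoint of Russo and Van Roy (2018). Balancing probability flow across a cut is a standard Markov chain technique.

## Methods

We maximize $f$ on $D=[0,1]^d$, where $\|f\|_k\le B$ in the RKHS $\mathcal H_k$ of $k(x,y)=\exp(-\|x-y\|^2/2l^2)$. Round $t$ queries $X_t$ and observes $f(X_t)$ plus conditionally $R$-sub-Gaussian noise, with $R\ge0$. The gap is $\Gamma=\max f-f$, and the regret is $R_T=\sum_{t\le T}\Gamma(X_t)$.

Fix $\delta\in(0,1/4)$. Constants $c,C>0$ may depend on all fixed parameters, including $d$, but not on $T$, which is taken sufficiently large. We write $a\lesssim b$ for $a\le C(\log T)^Cb$.

### Gaussian Process

Let $\mu_t$ and $\sigma_t$ be the posterior mean and standard deviation before round $t$. The regularizer $\lambda$ lies between two positive constants. Let $\sigma_t(x,y)\le\sigma_t(x)+\sigma_t(y)$ be the posterior standard deviation of the difference of the values at $x$ and $y$. With $\|F\|_t^2=\|F\|_k^2+\lambda^{-1}\sum_{i<t}F(X_i)^2$, the standard dual formulas are

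$$\sigma_t(x)=\max_{\|F\|_t\le1}F(x),\qquad \sigma_t(x,y)=\max_{\|F\|_t\le1}\big(F(x)-F(y)\big).\tag{1}$$

Let $\gamma_t$ be the maximum information gain, and put $\beta_t=B+R\lambda^{-1/2}\sqrt{2\gamma_{t-1}+2\ln(1/\delta)}$. The self-normalized bound (Abbasi-Yadkori 2013, Corollary 3.5; Whitehouse, Wu, and Ramdas 2023, Theorem 1) gives, with probability at least $1-\delta$,

$$\|\mu_t-f\|_t\le\beta_t-B+\|f\|_k\quad\text{for all }t.\tag{2}$$

By Srinivas et al. (2010), every query sequence satisfies

$$\sum_{t\le T}\sigma_t(X_t)^2\le C\gamma_T=O(\log^{d+1}T).\tag{3}$$

### Admissible Samplers

The evidence against a move from $x$ to $y\ne x$ is $z_t(x,y)=(\mu_t(x)-\mu_t(y))/\sigma_t(x,y)$. Call $F\in\mathcal H_k$ *plausible* if $\|\mu_t-F\|_t\le\beta_t$. For plausible $F$, (1) gives

$$\Big|z_t(x,y)-\frac{F(x)-F(y)}{\sigma_t(x,y)}\Big|\le\beta_t.\tag{4}$$

**Definition 1.** Fix $\kappa\ge1$ and $\alpha_0>0$. In each round, an *admissible sampler* chooses the following as measurable, possibly randomized, functions of the history and of $T$:

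- A proposal density $q_t:D^2\to[1/\kappa,\kappa]$ with $\int_Dq_t(x,y)\,dy\le1$. Missing mass counts as a rejection.
- An acceptance probability $\alpha_t(x,y)$ with $\alpha_t(x,y)\ge\alpha_0$ whenever $z_t(x,y)\le\beta_t$.
- A number of transitions $N_t\ge0$ and an initial law. This law must have density at most $\kappa$, unless $N_t\ge T^d$.

It runs the chain for $N_t$ steps and queries the final state. We write $\pi_t$ for the law of that state given the history.

Uniform proposals are covered, as are Gaussian steps of fixed variance that are rejected outside $D$. The last clause covers sampling from a stationary law.

With posterior standard deviations inflated by $v_t$, the acceptance probability of MCMC-BO is

$$\alpha_t^0(x,y)=\min\Big\{1,\frac{\Phi(-z_t(x,y)/v_t)}{\Phi(z_t(x,y)/v_t)}\Big\}.$$

It lies between $\Phi(-z_t/v_t)$ and $2\Phi(-z_t/v_t)$. We assume $\beta_t\le v_t\lesssim1$, which holds for the inflation of Chowdhury and Gopalan (2017). Then every rule $\alpha_t\ge c\,\alpha_t^0$ meets the acceptance condition. The uninflated rule $v_t=1$ also meets it when $R=0$.

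**Definition 2.** Under a law $\pi$, the *flow* from $S$ to $S'$ is $\int_S\int_{S'}q_t\alpha_t\,dy\,\pi(dx)$. Put $\zeta=T^{-d-2}$. We call $\pi$ *balanced* if the flows into and out of every measurable set differ by at most $\zeta$.

Any law within total variation $\zeta/2$ of a stationary law is balanced. By telescoping, so is the law after a number of steps drawn uniformly from $\{0,\dots,T^{d+2}-1\}$.

### A Sampler with the Optimal Exponent

Define

$$\chi=\begin{cases}1/(1+d^d),&d\le3,\\0,&d\ge4,\end{cases}\qquad \theta_d=\frac{2-\chi}{3-\chi},\qquad\Delta=T^{-1/(3-\chi)}.$$

Thus $T\Delta=\Delta^{\chi-2}=T^{\theta_d}$. Let $m=O(\log T)$ be the integer of Lemma 6, and put $\Lambda=5mv_t\sqrt{2\ln(1/\zeta)}\lesssim1$.

> **Algorithm 1** (round $t$)
>
> 1. Choose $x^+\in\arg\max(\mu_t+\Lambda\sigma_t)$. Put $\epsilon=\Lambda\sigma_t(x^+)$ and $\hat g=\mu_t(x^+)+\epsilon-\mu_t$.
> 2. If $\epsilon\le\Delta$, let $A=\emptyset$. If $\epsilon\ge1$, let $A=D$. Otherwise take $\rho$ from Lemma 2 with $W(u)=\operatorname{vol}\{\hat g\le4u\}$, and let $A=\{\hat g\le2\rho,\ \sigma_t\ge\sigma_t(x^+)/4\}$.
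> 3. Use a uniform start and uniform proposals. Accept every proposal in $A$, and accept the others with probability $\alpha_t^0$.
> 4. Query the state after $N_t$ steps, with $N_t$ uniform on $\{0,\dots,T^{d+2}-1\}$.

This sampler is admissible. Its purpose is to show that the lower bound is sharp, and we do not propose it for practical use.

## Theoretical Analysis

The analysis has three parts: a lower bound for all admissible samplers, a matching upper bound, and the rate of MCMC-BO itself. All proofs are in Appendix A.

The hard objective has a narrow peak at the vertex $\mathbf 1=(1,\dots,1)$ and a slightly lower, broad hill at the origin. Fix an integer $p\ge2$, put $\xi=\Delta^\chi$, and define

$$\psi(x)=x_1^p+\begin{cases}\xi x_1,&d=1,\\ \xi x_1+\xi^3x_2,&d=2,\\ \xi x_1+\xi^4x_2^2+\xi^7x_2+\xi^{19}x_3,&d=3,\\ x_1+x_2,&d\ge4.\end{cases}$$

With $L(x)=\sum_i(1-x_i)$ and $w=c_0k(\cdot,\mathbf 1)$, set

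$$h=x_1^pw,\qquad g=L\psi w,\qquad f=\Delta h-g,\qquad f_-=-\Delta h-g.\tag{5}$$

Every polynomial times $k(\cdot,\mathbf 1)$ belongs to $\mathcal H_k$ (Steinwart, Hush, and Scovel 2006). The degrees and coefficients here are bounded, so a constant $c_0\in(0,1]$ ensures $\|h\|_k,\|g\|_k\le B/4$.

Ruling out $f_-$ requires $\sum_th(X_t)^2$ to reach order $\Delta^{-2}$. The next lemma says that each unit of this sum costs nearly $\xi$ in regret.

**Lemma 1.** *For the objective (5) and any admissible sampler, whenever $f_-$ is plausible,*
$$\pi_t(h^2)\lesssim\xi^{-1-1/p}\,\pi_t(\Gamma)+T^{-2}.$$

**Theorem 1.** *Fix $\eta\in(0,1/2)$ and an integer $p\ge2/\eta$. On the objective (5), every admissible sampler satisfies*
$$\mathbb P\big(R_T>T^{\theta_d-\eta}\big)\ge1-\delta-o(1).$$
*The error term is uniform over samplers with the given $\kappa,\alpha_0$ and over conditionally $R$-sub-Gaussian noise processes.*

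This contradicts Theorem 4 of the manuscript, with or without inflation, since zero noise is sub-Gaussian. The proof also applies on the grids used there (see the remark in Appendix A.1). One invalid step in that paper is the last inequality in the proof of its Lemma 12. It drops the term $Q_{23}$, which carries the flow from intermediate points to bad ones.

For the upper bound, we show that every profile of level-set volumes has an exploration radius at which detours are cheap.

**Lemma 2.** *Let $\epsilon\in(0,1)$ and $\mathcal R=\{2^{-i}\epsilon^\chi:i=0,1,\dots\}\cap[\epsilon,1]$. For every nondecreasing $W:\mathcal R\to[0,1]$, there is $\rho\in\mathcal R$ such that*

*(i) $\epsilon W(\rho)\le\epsilon^\chi\rho^d$;*

*(ii) $uW(\rho)\le\epsilon^\chi\max\{W(u),\rho^d\}$ for all $u\in\mathcal R$ with $u\le\rho$.*

**Theorem 2.** *For every $f$ with $\|f\|_k\le B$, Algorithm 1 has $R_T\lesssim T^{\theta_d}$ with probability at least $1-2\delta$.*

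Both bounds are governed by the recursion $s_{j+1}=1+d(s_j-s_{j-1})$, started from $0,1$. Its characteristic polynomial $x^2-dx+d$ has nonreal roots exactly when $d<4$. In those dimensions the sequence first stops increasing at $1+d^d$, that is, at $2$, $5$ or $28$. These are the values of $1/\chi$.

**Theorem 3.** *Use the rule $\alpha_t^0$ with $\beta_t\le v_t\lesssim1$, proposals as in Definition 1, and balanced laws $\pi_t$.*

*(a) For every $f$ with $\|f\|_k\le B$, we have $R_T\lesssim T^{(d+1)/(d+2)}$ with probability at least $1-2\delta$.*

*(b) For every fixed $\eta>0$, there are objectives $f=f_T$ with $\|f\|_k\le B$ on which $R_T>T^{(d+1)/(d+2)-\eta}$ with probability at least $1-\delta-o(1)$.*

## Conclusion and Future Work

For the SE kernel and fixed-scale proposals, MCMC-BO at equilibrium has the worst-case exponent of a Lipschitz bandit. Accepting more moves lowers the exponent to $\theta_d$ and no further. To reach $\sqrt T$, a chain must leave Definition 1, for example by refusing plausible improvements or by concentrating its proposals.

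Our results are asymptotic in $T$ at fixed $d$. The hard objectives depend on $T$ and are maximized at a vertex. We do not cover shrinking trust regions, proposals clipped to the boundary, or short chains started from another optimizer's output. In particular, the experiments reported for MCMC-BO are not contradicted. The exponents for multiscale proposals and for Matérn kernels are left open.

## References

Abbasi-Yadkori, Y. 2013. *Online learning for linearly parametrized control problems*. PhD thesis, University of Alberta.

Anonymous. Improving sample efficiency of high dimensional Bayesian optimization with MCMC on approximated posterior ratio. Manuscript.

Bijl, H.; Schön, T. B.; van Wingerden, J.-W.; and Verhaegen, M. 2016. A sequential Monte Carlo approach to Thompson sampling for Bayesian optimization. arXiv:1604.00169.

Bloor, M.; Xu, L.; Stojic, H.; and Picheny, V. 2026. B3O: Scalable Boltzmann batch Bayesian optimization. arXiv:2606.30228.

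Chowdhury, S. R.; and Gopalan, A. 2017. On kernelized multi-armed bandits. In *ICML*.

Kim, H.; Liu, C.; and Chen, Y. 2025. Bayesian optimization with inexact acquisition: Is random grid search sufficient? arXiv:2506.11831.

Kleinberg, R.; Slivkins, A.; and Upfal, E. 2008. Multi-armed bandits in metric spaces. In *STOC*.

Ma, C.; and Scarlett, J. 2026. A general $\tilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082.

Phan, M.; Abbasi-Yadkori, Y.; and Domke, J. 2019. Thompson sampling and approximate inference. In *NeurIPS*.

Russo, D.; and Van Roy, B. 2018. Learning to optimize via information-directed sampling. *Operations Research*, 66(1).

Scarlett, J.; Bogunovic, I.; and Cevher, V. 2017. Lower bounds on regret for noisy Gaussian process bandit optimization. In *COLT*.

Srinivas, N.; Krause, A.; Kakade, S. M.; and Seeger, M. 2010. Gaussian process optimization in the bandit setting: No regret and experimental design. In *ICML*.

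Steinwart, I.; Hush, D.; and Scovel, C. 2006. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Transactions on Information Theory*, 52(10).

Sweet, D. 2024. Fast, precise Thompson sampling for Bayesian optimization. arXiv:2411.17071.

Takeno, S.; and Iwazaki, S. 2026. On regret bounds of Thompson sampling for Bayesian optimization. arXiv:2603.09276.

Wang, H.; Zheng, Y.; Wang, S.; and Ng, S. H. 2026. Convergence rates of Gaussian process Thompson sampling for efficient global optimization. arXiv:2610.19925.

Whitehouse, J.; Wu, Z. S.; and Ramdas, A. 2023. On the sublinear regret of GP-UCB. In *NeurIPS*.

Yi, Z.; Wei, Y.; Cheng, C. X.; He, K.; and Sui, Y. 2024. Improving sample efficiency of high dimensional Bayesian optimization with MCMC. arXiv:2401.02650.

## Appendix A Theoretical Analysis

### A.1 The Lower Bound

We begin with a version of flow balance that holds after any number of steps. A *jump* is an accepted proposal.

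**Lemma 3.** *Let $Z\subset Y\subset D$. Suppose that, in one step, a time-homogeneous chain $(\omega_i)$ jumps into $Y$ with probability at most $a>0$ from every state, and jumps to $Y^c$ with probability at least $b>0$ from every state in $Z$. Let $K\ge1$ be an integer with $a\le1/(8K)$. If $\mathbb P(\omega_0\in Y)\le a$ or $N\ge1/(4a)$, then*
$$b\,\mathbb P(\omega_N\in Z)\le34K^2a\,\mathbb P(\omega_N\notin Y)+2^{-K}.$$

*Proof.* Put $n=\lfloor1/(4a)\rfloor$. Then $n\ge2K$, $n\ge1/(8a)$ and $(n+1)a\le1/2$. We always have $\mathbb P(\omega_{i+1}\in Z)\le(1-b)\mathbb P(\omega_i\in Z)+a$. Hence, if $\mathbb P(\omega_0\in Y)\le a$,

$$\mathbb P(\omega_i\in Z)\le a/b,\qquad\mathbb P(\omega_i\notin Y)\ge1/2\qquad(i\le n).\tag{6}$$

This settles the case $N<n$. Otherwise we condition on $\omega_{N-n}$, which reduces the claim to $N=n$ and a fixed starting point.

Let $\tau$ be the first time outside $Y$. Applying (6) from time $\tau$ gives
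$$b\,\mathbb P(\omega_n\in Z,\tau\le n)\le a\,\mathbb P(\tau\le n),\qquad\mathbb P(\tau\le n)\le2\,\mathbb P(\omega_n\notin Y).$$
Also $b\,\mathbb P(\omega_n\in Z,\tau>n)\le\mathbb P(\tau=n+1)$, so it remains to bound this last probability.

Let $j$ be the number of jumps up to time $\tau$. The event $\{\tau=n+1,\ j>K\}$ requires $K$ jumps into $Y$ within $n$ steps. Its probability is at most $(na)^K\le2^{-K}$.

For $j\le K$, condition on the sequence of jump destinations. Then $\tau$ is a sum of $j$ independent geometric holding times. If $\tau=n+1$, one of them takes a value $r>n/K\ge2$. Fix the other holding times, which determines $r$. A geometric mass function is nonincreasing, so each of the $r-1\ge n/(2K)$ smaller values is at least as likely as $r$, and each gives $\tau\le n$. Summing over the choice of holding time,
$$\mathbb P(\tau=n+1,\ j\le K)\le\frac{2K^2}{n}\,\mathbb P(\tau\le n)\le16K^2a\,\mathbb P(\tau\le n).$$
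Adding these bounds proves the lemma. □

**Lemma 4.** *For every $\rho\in[\Delta,\xi]$, there is $u\in[\Delta,\rho]$ such that*

*(i) $u\operatorname{vol}\{\psi\le\rho\}\ge c\,\xi^{1+1/p}\rho^d$;*

*(ii) either $u=\Delta$ or $\operatorname{vol}\{\psi\le u\}\le\rho^d$.*

*Proof.* The set $\{\psi\le\rho\}$ is contained in the box where each monomial of $\psi$ is at most $\rho$. It contains this box scaled by $1/5$ about the origin.

For $d\ge4$ we have $\xi=1$, and the box has volume $\rho^2$. Take $u=\max\{\Delta,\rho^{d/2}\}$ and use $2+d/2\le d$.

For $d\le3$, write $\rho=\xi^s$ with $1\le s\le1+d^d$. If we ignore the monomial $x_1^p$, the box has volume $\xi^{\nu(s)}$, where $\nu(s)$ is the sum of the first $d$ of the terms
$$s-1,\qquad\max\{0,(s-4)/2,s-7\},\qquad\max\{0,s-19\},$$
except that for $d=2$ the second term is $\max\{0,s-3\}$. Restoring $x_1^p$ multiplies the volume by a factor in $[\xi^{1/p},1]$, because $s/p\le s-1+1/p$.

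Let $s_{-1}=0$, $s_0=1$ and $s_{j+1}=1+d(s_j-s_{j-1})$. Direct computation gives:

| $d$ | $M$ | $s_0,\dots,s_{M+1}$ | $\nu(s_0),\dots,\nu(s_M)$ |
|---|---|---|---|
| 1 | 1 | 1, 2, 2 | 0, 1 |
| 2 | 2 | 1, 3, 5, 5 | 0, 2, 6 |
| 3 | 4 | 1, 4, 10, 19, 28, 28 | 0, 3, 12, 30, 57 |

Thus $\nu(s_j)=ds_{j-1}$ for $0\le j\le M$, and $\nu$ is linear between these points.

Write $s=(1-\vartheta)s_j+\vartheta s_{j+1}$ with $0\le j<M$ and $\vartheta\in[0,1]$. Put $s'=(1-\vartheta)s_{j+1}+\vartheta s_{j+2}$ and $u=\xi^{s'}$. The recursion gives $s'+\nu(s)=1+ds$, which proves (i). If $j\le M-2$, then $\nu(s')=ds$. If $j=M-1$, then $u=\Delta$. This proves (ii). □

**Proof of Lemma 1.** We may condition on the sampler's choices in round $t$, since the claim is linear in $\pi_t$.

We have $0\le h\le h(\mathbf 1)=c_0$, $g\ge Lh$ and $g(\mathbf 1)=0$. Hence $\Gamma=\Delta(c_0-h)+g$. For some $c_1>0$,

$$\Gamma\ge c_1(\Delta+\psi)\ \text{ if }x_1\le\tfrac12,\qquad\Gamma\ge c_1L\ \text{ and }\ h\ge c_1\ \text{ if }x_1>\tfrac12.\tag{7}$$

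Put $\bar\rho=\xi^{1+1/p}/\log^2T$, which exceeds $2\Delta$. Where $L+\Delta>\bar\rho$, we have $h^2\le h\le\Gamma/L\le2\Gamma/\bar\rho$, which is the required bound. The rest of $D$ is covered by $O(\log T)$ shells
$$Z=\{\rho/2<L+\Delta\le\rho\},\qquad\rho=2^{-i}\bar\rho\ge\Delta.$$
Since $h\le1$, it suffices to bound each $\pi_t(Z)$.

Take $u$ from Lemma 4 and set $Y=\{L\le\rho\}\cup\{\Gamma<c_1u\}$. By (7),
$$Z\subset Y\subset\{L\le\rho\}\cup\{\Delta+\psi<u\}.$$
The last set is empty if $u=\Delta$, so Lemma 4(ii) gives $\operatorname{vol}(Y)\le2\rho^d$.

On $Z$ we have $f_-\le-(\Delta+L)h\le-c_1\rho/2$. Everywhere, $f_-\ge-(d+1)\psi$. For a small constant $c_2\in(0,1)$, every move from $Z$ to $S=\{\psi\le c_2\rho\}$ is therefore uphill for $f_-$. By (4), it is accepted with probability at least $\alpha_0$.

Since $\psi(c_2x)\le c_2\psi(x)$ and $u\le\bar\rho$, Lemma 4(i) gives
$$\operatorname{vol}(S)\ge c\,\xi^{1+1/p}\rho^d/u\ge c\rho^d\log^2T\ge2\operatorname{vol}(Y).$$
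Apply Lemma 3 with
$$a=2\kappa\rho^d,\qquad b=\frac{\alpha_0\operatorname{vol}(S)}{2\kappa},\qquad K=\lceil(d+2)\log_2T\rceil.$$
Here $a\le2\kappa/\log^2T\le1/(8K)$. The condition on the start holds by Definition 1, because $1/(4a)\le T^d$. Using $\pi_t(Y^c)\le\pi_t(\Gamma)/(c_1u)$, we obtain
$$\pi_t(Z)\lesssim\frac{\rho^d\,\pi_t(\Gamma)}{u\operatorname{vol}(S)}+T^{-2}\lesssim\xi^{-1-1/p}\pi_t(\Gamma)+T^{-2}.\qquad\square$$

Given a budget $r>0$, let $\mathcal G_t$ be the event that, for all $i\le t$,
$$\|\mu_i-f\|_i\le\beta_i-B/2,\qquad\Delta\|h\|_i\le B/4,\qquad R_{i-1}\le r.$$
This event is determined before round $t$. It implies that $f_-=f-2\Delta h$ is plausible in that round.

**Lemma 5.** *Consider (5), with $\psi$ as above or $\psi=x_1^p$, and with any $\Delta\to0$ such that $T\Delta^2\to\infty$. If $r=o(T\Delta)$ and*
$$\mathbb E\sum_{t\le T}\mathbb I(\mathcal G_t)h(X_t)^2=o(\Delta^{-2}),$$
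*then $\mathbb P(R_T\le r)\le\delta+o(1)$.*

*Proof.* By Markov's inequality, with probability at least $1-\delta-o(1)$, both (2) holds and the sum is at most $\lambda B^2/(32\Delta^2)$. Suppose that also $R_T\le r$.

We have $\|f\|_k\le B/2$ and $\Delta^2\|h\|_k^2\le B^2/32$. If $\mathcal G_i$ holds for all $i<t$, then $\Delta^2\|h\|_t^2\le B^2/16$, so $\mathcal G_t$ holds. By induction all these events hold, and $\sum_th(X_t)^2=O(\Delta^{-2})=o(T)$.

At least half of the queries therefore have $h\le c_0/2$, and each of these has gap at least $c_0\Delta/2$. This gives $R_T\ge c_0T\Delta/4>r$, a contradiction. □

**Proof of Theorem 1.** Take $r=T^{\theta_d-\eta}=T^{-\eta}\xi\Delta^{-2}$. Since $\Gamma\le B$, we always have $\sum_t\mathbb I(\mathcal G_t)\Gamma(X_t)\le r+B$. Lemma 1 and $\xi^{-1/p}\le T^{\eta/2}$ give
$$\mathbb E\sum_t\mathbb I(\mathcal G_t)h(X_t)^2\lesssim T^{-\eta/2}\Delta^{-2}+T^{-1}.$$
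Lemma 5 completes the proof. □

**Remark (grids).** All the volume estimates above come from boxes with sides at least $c\Delta$. They remain valid, up to constants, for the uniform measure on a regular grid of mesh at most $1/T$, with densities taken relative to that measure. The grids $D_t$ of the manuscript have mesh $O(t^{-2})$, so only the first $O(\sqrt T)$ are coarser. Those rounds add $O(\sqrt T)=o(\Delta^{-2})$ to the sum in Lemma 5. Hence Theorem 1 also holds on these grids.

### A.2 The Upper Bound

**Proof of Lemma 2.** For $d\ge4$, take $\rho=1$.

For $d\le3$, put $\rho_0=\epsilon^\chi<1$. As long as (ii) fails at $\rho_j$, let $\rho_{j+1}$ be a violating value of $u$. Then
$$W(\rho_{j+1})<W(\rho_j)\rho_{j+1}/\rho_0\le W(\rho_j).$$
So the sequence strictly decreases and ends at some $\rho_M$ satisfying (ii). Suppose that (i) fails there, and put $\rho_{M+1}=\epsilon$.

Write $\rho_j=\rho_0^{1+y_j}$ and $S_j=y_1+\dots+y_j\ge0$, with $S_j=0$ for $j\le0$. The last display gives $W(\rho_j)\le\rho_0^{S_j}$ for $0\le j\le M$. For the same $j$, the failed condition gives $\rho_{j+1}W(\rho_j)>\rho_0\rho_j^d$. Therefore
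$$S_{j+1}<d(1+S_j-S_{j-1})\qquad(j\le M),$$
where the cases $j<0$ are trivial. Substitute this repeatedly into $y_{M+1}=S_{M+1}-S_M$:

$$\begin{aligned}
d=1:\quad y_{M+1}&<1-S_{M-1}\le1,\\
d=2:\quad y_{M+1}&<2+S_M-2S_{M-1}<4-2S_{M-2}\le4,\\
d=3:\quad y_{M+1}&<3+2S_M-3S_{M-1}<9+3S_{M-1}-6S_{M-2}\\
&<18+3S_{M-2}-9S_{M-3}<27-9S_{M-4}\le27.
\end{aligned}$$

But $y_{M+1}=1/\chi-1=d^d$, a contradiction. □

The next lemma shows that small downhill moves cannot carry much mass far downhill. It does not require reversibility.

**Lemma 6.** *There is an integer $m=O(\log T)$, depending only on $\kappa,d,T$, with the following property. Let $\pi$ be balanced, let $A\subset U\subset D$, and let $H:D\to\mathbb R$ be measurable. Suppose that, for every $x\notin U$:*

*(a) $\alpha_t(x,y)\ge\Phi(-1)$ if $y\in A$ or $H(y)<H(x)$;*

*(b) $\alpha_t(x,y)\le\zeta$ if $y\notin U$ and $H(y)>H(x)+1$.*

*Let $J$ be the flow from $U$ to $U^c$. Then, for every $s_0$,*
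$$\pi(\{H>s_0+m\}\setminus U)\cdot\operatorname{vol}(\{H\le s_0\}\cup A)\le C(J+\zeta).$$

*Proof.* Put $G(s)=\pi(\{H>s\}\setminus U)$ and $V(s)=\operatorname{vol}(\{H\le s\}\cup A)$. By (a), the flow out of $\{H>s\}\setminus U$ is at least $\Phi(-1)G(s)V(s)/\kappa$.

The flow into this set has three parts. Moves from $U$ contribute at most $J$. Other moves that raise $H$ by more than one contribute at most $\zeta$. The remaining moves go from $\{s-1<H\le s\}\setminus U$ into $\{H\le s+1\}$. Balance therefore gives, with $C_1=2\kappa^2/\Phi(-1)$,
$$G(s)V(s)\le C_1\big[(G(s-1)-G(s))V(s+1)+J+\zeta\big].$$

We may assume $V(s_0)\ge\zeta$, since otherwise the claim is trivial. Put $E=C_1(J+\zeta)/V(s_0)$. Among $s=s_0+1,\dots,s_0+m$, all but at most $\log_2(1/\zeta)$ values satisfy $V(s+1)\le2V(s)$. At each such value,
$$G(s)-E\le\frac{2C_1}{1+2C_1}\big(G(s-1)-E\big).$$
Since $G$ is nonincreasing, taking $m=\lceil C\log(1/\zeta)\rceil$ gives $G(s_0+m)\le E+\zeta$. □

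**Lemma 7.** *Let $Q\subset D$ be an axis-parallel cube containing a point $x_0$ with $\sigma_t(x_0)\ge1/T$. Then $\operatorname{vol}\{x\in Q:\sigma_t(x)\ge\sigma_t(x_0)/4\}\gtrsim\operatorname{vol}(Q)$.*

*Proof.* Write $\sigma=\sigma_t(x_0)$. By (1), there is $F$ with $\|F\|_k\le1$, $F(x_0)=\sigma$ and $|F|\le\sigma_t$ everywhere.

By the reproducing property, the $n$-th derivative of $F$ in any unit direction is at most $l^{-n}\sqrt{(2n-1)!!}$ in absolute value. A Taylor polynomial $P$ of degree $n-1$ therefore approximates $F$ on $D$ within $(\sqrt{2d}/l)^n/\sqrt{n!}$. For some $n=O(\log T)$, this error is at most $1/(8T)\le\sigma/8$.

Let $r$ be the side of $Q$, and let $M=\max_Q|P|\ge7\sigma/8$. Markov's polynomial inequality, applied in each coordinate, gives $|\partial_iP|\le2n^2M/r$ on $Q$. Thus $|P|\ge M/2$ on a subcube of side $r/(4dn^2)$. On that subcube, $\sigma_t\ge|F|\ge5\sigma/16$. □

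The Gaussian tail bound and the definition of $\Lambda$ give

$$\Lambda/(5m)\ge\beta_t,\qquad\alpha_t^0(x,y)\le\zeta\ \text{ whenever }z_t(x,y)\ge\Lambda/(5m).\tag{8}$$

**Proof of Theorem 2.** Fix a round in which $f$ is plausible, and write $\pi=\pi_t$, which is balanced. We claim that

$$\pi(\hat g)\lesssim\Delta+\Delta^{\chi-2}\pi(\sigma_t^2).\tag{9}$$

The choice of $x^+$ gives $\hat g\ge\Lambda\sigma_t>0$, and plausibility gives $\Gamma\le\hat g+\Lambda\sigma_t\le2\hat g$. Since $\|\mu_t\|_k\le B+\beta_t$, both the supremum and the Lipschitz constant of $\hat g$ are $\lesssim1$. Also $\hat g(x^+)=\epsilon$. Hence, for every $\rho\in[\epsilon,1]$, the set $\{\hat g\le2\rho\}$ contains a cube of volume $\gtrsim\rho^d$ that contains $x^+$.

Moves that decrease $\hat g$ are always accepted. If $\hat g(y)>2^{1/m}\hat g(x)$, then

$$z_t(x,y)\ge\Lambda\,\frac{\hat g(y)-\hat g(x)}{\hat g(y)+\hat g(x)}\ge\frac{\Lambda}{5m},\qquad\text{so }\alpha_t^0(x,y)\le\zeta.\tag{10}$$

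*Case $\epsilon\ge1$.* Every proposal is accepted, so balance gives $\pi(S)\ge\operatorname{vol}(S)-\zeta$ for every set $S$. Lemma 7 with $Q=D$ yields $\pi(\sigma_t^2)\gtrsim1$, and (9) follows.

*Case $\epsilon\le\Delta$.* Put $\rho=\Delta$. Apply Lemma 6 with both of its sets empty and with $H=m\log_2\max\{\hat g,2\rho\}$. Hypothesis (b) follows from (10). We obtain

$$\pi(\hat g>4\rho)\lesssim\zeta\rho^{-d}\le T^{-2},\tag{11}$$

which implies (9).

*Case $\Delta<\epsilon<1$.* Take $\rho$ and $A$ from the algorithm. The proof of (11) still applies, because a move into $A$ never raises $m\log_2\max\{\hat g,2\rho\}$.

Since $\sigma_t(x^+)\ge\Delta/\Lambda\ge1/T$, Lemma 7 gives $\operatorname{vol}(A)\gtrsim\rho^d$. By (10), the flow out of $A$ satisfies
$$J\le\kappa\,\pi(A)W(\rho)+\zeta.$$
All proposals in $A$ are accepted, so balance gives $\pi(A^c)\lesssim(J+\zeta)/\rho^d$. Lemma 6 with $U=A$ and $H=m\log_2\hat g$ gives
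$$\pi(\{\hat g>8u\}\setminus A)\lesssim\frac{J+\zeta}{\max\{W(u),\rho^d\}}.$$
By Lemma 2, for every $u\in\mathcal R$ with $u\le\rho$,
$$\epsilon\,\pi(A^c)+u\,\pi(\{\hat g>8u\}\setminus A)\lesssim\epsilon^\chi\pi(A)+T^{-2}.$$

The corresponding $O(\log T)$ intervals $(8u,16u]$ cover $(16\epsilon,16\rho]$. Using (11) and $\rho\le\epsilon^\chi$,
$$\begin{aligned}\pi(\hat g)&\le2\rho\,\pi(A)+16\epsilon\,\pi(A^c)+\sum_{u\in\mathcal R,\,u\le\rho}16u\,\pi(\{\hat g>8u\}\setminus A)+\|\hat g\|_\infty\,\pi(\hat g>16\rho)\\&\lesssim\epsilon^\chi\pi(A)+T^{-2}.\end{aligned}$$
Finally, $\pi(A)\le16\Lambda^2\epsilon^{-2}\pi(\sigma_t^2)$ and $\epsilon^{\chi-2}\le\Delta^{\chi-2}$. This proves (9).

Let $\mathcal E$ be the event (2). On $\mathcal E$, the function $f$ is plausible in every round, and plausibility in round $t$ is determined before that round. Summing (9) and using (3) therefore gives
$$\mathbb E[R_T\,\mathbb I(\mathcal E)]\lesssim T\Delta+\Delta^{\chi-2}=2T^{\theta_d}.$$
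Markov's inequality completes the proof. □

### A.3 The Exponent of MCMC-BO

**Proof of Theorem 3.** Let $F$ be plausible, put $\Gamma_F=\max F-F$, and let $u>0$. Apply Lemma 6 with
$$H=m\Gamma_F/u,\qquad s_0=m,\qquad A=\emptyset,\qquad U=\{\sigma_t>u/\Lambda\}.$$
Hypothesis (a) follows from (4). For a move in hypothesis (b), (4) gives $z_t\ge\Lambda/(2m)-\beta_t\ge\Lambda/(5m)$, so (8) applies. Since $J\le\pi_t(U)\le\Lambda^2u^{-2}\pi_t(\sigma_t^2)$,

$$\pi_t(\Gamma_F>2u)\operatorname{vol}\{\Gamma_F\le u\}\lesssim u^{-2}\pi_t(\sigma_t^2)+\zeta.\tag{12}$$

From now on, let $\rho=T^{-1/(d+2)}$.

(a) Take $F=f$ in each round where $f$ is plausible. Since $f$ is Lipschitz, $\operatorname{vol}\{\Gamma\le u\}\ge cu^d$ for $u\le B$. Integrating (12) over $u\in[\rho,B]$ gives
$$\pi_t(\Gamma)\lesssim\rho+\rho^{-d-1}\pi_t(\sigma_t^2).$$
By (3), $\mathbb E[R_T\,\mathbb I(\mathcal E)]\lesssim T\rho+\rho^{-d-1}=2T^{(d+1)/(d+2)}$. Apply Markov's inequality.

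(b) Use (5) with $\psi=x_1^p$ and $\Delta=T^{-1/p}\rho$, for an integer $p>\max\{6,1/\eta\}$. Set $r=T^{(d+1)/(d+2)-\eta}$. Then $T\Delta^2\to\infty$ and $r=o(T\Delta)$.

On $\mathcal G_t$, take $F=f_-$. Its maximum is zero, and $\Gamma_F=(\Delta+L)h\le(d+1)x_1^p$. Hence $S=\{\Gamma_F\le1/T\}$ has volume at least $cT^{-1/p}$. Integrating the tail bound (12) against $u\,du$ over $[1/T,d+1]$ gives
$$\pi_t(\Gamma_F^2)\lesssim T^{1/p}\big(\pi_t(\sigma_t^2)+T^{-2}\big).$$

Outside $Z=\{L\le\rho\}$, we have $h\le\Gamma_F/\rho$. On $Z$, we have $\Gamma_F\ge c\Delta>1/T$. Thus $S$ is disjoint from $Z$, and every move from $Z$ to $S$ is uphill for $F$. The flow out of $Z$ is at least $cT^{-1/p}\pi_t(Z)$, while the flow into $Z$ is at most $\kappa\rho^d$. Balance gives $\pi_t(Z)\le CT^{1/p}\rho^d$.

Combining these bounds with (3),
$$\mathbb E\sum_t\mathbb I(\mathcal G_t)h(X_t)^2\lesssim T^{1/p}\big(\rho^{-2}+T\rho^d\big)=2T^{-1/p}\Delta^{-2}.$$
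Lemma 5 completes the proof. □
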